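# Minimum Distance Weighted Likelihood Estimation in Any Dimension under Mixed Smoothness above One Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract:** A minimum distance weighted likelihood (MDWL) estimator minimizes an empirical disparity and, at the same time, solves a weighted likelihood equation. Kuchibhotla and Basu proved that a trimmed kernel version has an asymptotically normal root, for univariate data with a twice differentiable density that may lie outside the model. We construct an MDWL estimator from bias-corrected histograms and prove the same limit law, for the global minimizer over a compact parameter set, in every dimension $d$. The true density, the best fitting model density and its score need only have mixed Hölder smoothness of some order above $1/4$, and may jump across hyperplanes orthogonal to the axes. The other main assumptions are a sufficiently smooth disparity, densities locally bounded away from zero on a common support, and a tail condition of the square root type known from discrete models. There is no sample splitting and, for the usual robust disparities, no trimming.

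For a class of analytic disparities containing the Hellinger distance, both thresholds are sharp. Near a normal model, no estimator has this limit law throughout a Hölder ball of mixed order $1/4$. Near a $t_\nu$ scale model, the law is attained on small balls of order above $1/4$ if $\nu>d$, while no estimator is root-$n$ consistent throughout such a ball if $\nu<d$.

**MSC 2010 subject classifications:** Primary 62F12, 62F35; secondary 62G20.

**Keywords and phrases:** Disparity, weighted likelihood, misspecification, mixed smoothness, sparse grids, integral density functional.

## 1. Introduction

Beran (1977) showed that minimum Hellinger distance estimation can combine robustness with full efficiency. In discrete models the theory was developed by Simpson (1987) and, for general disparities, by Lindsay (1994). Their main requirement on the tails is the convergence of series such as $\sum_x |u_\theta(x)|\,g(x)^{1/2}$, where $u_\theta$ is the score and $g$ is the true mass function.

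Continuous models are harder, because a density has to be estimated. General results are due to Park and Basu (2004) and Kuchibhotla and Basu (2015, 2017). In several dimensions the density estimate produces a bias that need not vanish at the root-$n$ scale (Tamura and Boos, 1986; Hooker, 2016). Agostinelli et al. (2025) avoid this bias by building weights from data depths, but their target is no longer the minimizer of a disparity. Kuljus and Ranneby (2020) use nearest neighbour spacings and assume that the model is correct.

Kuchibhotla and Basu (2018), cited below as KB, joined minimum disparity estimation to the weighted likelihood method of Markatou et al. (1998) by writing the disparity as a sample average. Their main result, Theorem 3.4, gives a strongly consistent root of the resulting equation with

$$
n^{1/2}(\hat\theta_n-\theta_g)\xrightarrow{\mathcal L}N(0,B^{-1}VB^{-1}). \tag{1.1}
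$$

Here $\theta_g$ is the best fitting parameter, and $g$ need not belong to the model. The data are univariate, $g$ has two bounded derivatives, and observations of low estimated density are trimmed. KB raise the questions of removing the trimming and of using other density estimators.

Off the model, (1.1) is closely tied to the estimation of integral functionals. For densities on a compact set, bounded away from zero where necessary, the critical isotropic smoothness for that problem is $d/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Krishnamurthy et al., 2014). Laurent (1996) obtains efficient estimators in this setting over general ellipsoids. Berrett and Samworth (2023) allow unbounded supports; their general theorem asks for isotropic smoothness above $d/2$, which they relax in some low-dimensional cases. For best fitting parameters themselves, Kennedy et al. (2023) give efficient estimators whose remainder is quadratic in the error of a density estimate. Over Hölder classes this again calls for smoothness above $d/2$.

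In this paper we construct an MDWL estimator for which (1.1) holds under *mixed* smoothness of any order $\sigma>1/4$, whatever the dimension, together with a tail condition of the Simpson–Lindsay type and the regularity conditions of Section 3.1. The smoothness condition is implied by isotropic smoothness $s>d/4$, and by anisotropic smoothness with $\sum_i1/s_i<4$. It also admits, in every dimension, densities whose ordinary Hölder exponent barely exceeds $1/4$, and discontinuous densities such as a normal density contaminated by a uniform density on a box. We then show that the order $1/4$ cannot be reached, and that the tail threshold for the $t$ scale family cannot be lowered, by any estimator.

Section 2 defines the estimator. Section 3 proves the limit law, which is Theorem 3.3. Section 4 gives examples and the two impossibility results, and Section 5 lists what remains open.

## 2. Minimum Disparity and Weighted Likelihood

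Let $X_1,\dots,X_n$ be independent with distribution $G$ and Lebesgue density $g$ on $\mathbb R^d$, and let $G_n$ be their empirical distribution. The model is $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$, with score $u_\theta=\nabla\log f_\theta$. The symbol $\nabla$ always refers to $\theta$.

Let $C$ be convex with $C(0)=C'(0)=0$ and $C''(0)=1$. Its residual adjustment function is $A(\delta)=(1+\delta)C'(\delta)-C(\delta)$. For a fixed real number $c_0$, put

$$
\psi(t)=\frac{C(t-1)+c_0(t-1)}{t},\qquad w(t)=t\psi'(t)=\frac{A(t-1)+c_0}{t}.
$$

Then $w(t)+tw'(t)=A'(t-1)$. When the densities have a common support, the disparity is

$$
\rho(\theta)=\int C(r_\theta-1)f_\theta\,dx=\int\psi(r_\theta)\,dG,\qquad r_\theta=g/f_\theta .
$$

KB estimate the last integral by a sample average with a kernel estimate in place of $g$. We keep the sample average and change the summands in two steps.

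**Histograms.** Fix a countable partition $\mathcal Q$ of the support $\mathcal X$ into bounded half-open boxes. For $\mathcal X=\mathbb R^d$, the unit lattice cubes will do. For $j\in\{0,1,\dots\}^d$, cut the $i$th side of each box into $2^{j_i}$ equal parts. We call the pieces *cells of shape $j$*, and write $|j|=\sum j_i$. Let $R_j(x)$ be the cell containing $x$, let $|R_j(x)|$ be its volume, and put

$$
\hat g_j(x)=\frac{G_n(R_j(x))}{|R_j(x)|},\qquad g_j(x)=\frac{G(R_j(x))}{|R_j(x)|}.
$$

**Step 1: correcting each histogram.** For a function $\varphi(x,t)$, write $\varphi_l=t^l\partial_t^l\varphi/l!$. Fix an integer $J$, and let $n\ge 2J+2$. With $(m)_r$ denoting the falling factorial, define

$$
U_l(m)=\sum_{r=0}^l(-1)^{l-r}\binom lr\Big(\frac nm\Big)^r\frac{(m-1)_r}{(n-1)_r}
$$

and

$$
\varphi^*_j(X_i)=\sum_{l=0}^JU_l(m)\,\varphi_l\big(X_i,\hat g_j(X_i)\big),\qquad m=nG_n(R_j(X_i))\ge1. \tag{2.1}
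$$

The term $l=0$ is the plug-in value. The other terms reduce the bias caused by the randomness of the count $m$.

**Step 2: combining shapes.** For an array $(y_j)$ and an integer $L\ge0$, put

$$
\mathcal S_Ly_\bullet=\sum_{l=0}^{d-1}(-1)^l\binom{d-1}{l}\sum_{|j|=L-l}y_j. \tag{2.2}
$$

This is the sparse grid combination formula of Smolyak (1963) and Griebel et al. (1992). It has $O((L+1)^{d-1})$ terms.

Let $N_Q=nG_n(Q)$, and fix $\alpha\in(0,1)$ and an integer $N_0\ge1$. For $X_i\in Q$, set

$$
[\varphi]_i=\mathbf 1\{N_Q\ge N_0\}\,\mathcal S_{L_Q}\varphi^*_\bullet(X_i),\qquad L_Q=\lfloor\alpha\log_2N_Q\rfloor .
$$

For the usual robust disparities we shall take $N_0=1$, so that no observation is discarded.

The estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of

$$
\rho_n(\theta)=\frac1n\sum_{i=1}^n\big[\psi(t/f_\theta(x))\big]_i .
$$

The map $\varphi\mapsto[\varphi]_i$ is linear and does not involve $\theta$. The estimating function is therefore

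$$
\Psi_n(\theta)=-\nabla\rho_n(\theta)=\frac1n\sum_{i=1}^nW_i(\theta)u_\theta(X_i),\qquad W_i(\theta)=\big[w(t/f_\theta(x))\big]_i .
$$

Thus $\hat\theta_n$ is a minimum distance estimator and a weighted likelihood estimator, and it requires no numerical integration. For the likelihood disparity with $c_0=N_0=1$, every weight equals one.

## 3. Asymptotic Results

Two known ideas enter the proof. The first is to debias a Taylor expansion by U-statistics; see Robins et al. (2008), Han et al. (2020) and Chang and Kuchibhotla (2026). The second is to apply (2.2) to the values of a functional, as in the multi-index Monte Carlo method of Haji-Ali et al. (2016).

The main step here is Proposition 3.1(iii). It shows that the combination of histograms with about $2^L$ cells has bias of order $2^{-2\sigma L}$, up to a power of $L$. We then bound the error in each box sharply enough to sum over the boxes by dominated convergence, as one does in discrete models.

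### 3.1. Assumptions

For a box $Q=I_1\times\dots\times I_d$, choose nondecreasing functions $\omega_i:I_i\to[0,1]$, which we call *clocks*. Let $\|v\|_Q$ be the least $K$ such that

$$
\Big|\sum_{S'\subset S}(-1)^{|S'|}v(y_{S'},x_{-S'})\Big|\le K\prod_{i\in S}|\omega_i(y_i)-\omega_i(x_i)|^\sigma \tag{3.1}
$$

for all $x,y\in Q$ and all $S\subset\{1,\dots,d\}$, including the empty set. Here $(y_{S'},x_{-S'})$ takes its coordinates in $S'$ from $y$ and the others from $x$.

Linear clocks give the mixed Hölder norm of order $\sigma$. Clocks with jumps allow $v$ to jump. When $d=1$, the norm is finite for some clock exactly when $v$ has finite $1/\sigma$-variation.

Put $\Lambda_\theta=r_\theta^{-a}+r_\theta^{b}$, with $a,b$ as in (A1), and

$$
\Psi(\theta)=\int w(r_\theta)u_\theta\,dG,\qquad 
B(\theta)=\int\big\{w(r_\theta)\nabla u_\theta-r_\theta w'(r_\theta)u_\theta u_\theta^\top\big\}\,dG .
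$$

We write $f$, $u$ and $B$ for the values at $\theta_g$, and $\delta=g/f-1$.

**(A1)** The function $\psi$ has $\max(J+2,2d+1)$ continuous derivatives. There are $a,b\ge0$ such that $|t^l\psi^{(l)}(t)|\le c(t^{-a}+t^b)$ for all $t>0$ and all $l\ge0$ up to this order.

**(A2)** The densities $g$ and $f_\theta$ are positive on $\mathcal X$ and vanish elsewhere. The set $\Theta$ is compact, and $\rho$ has a unique minimizer $\theta_g$. For each $x$, the map $\theta\mapsto f_\theta(x)$ is continuous on $\Theta$ and twice continuously differentiable on a closed ball $\Theta_0\subset\Theta$ centred at $\theta_g$. The matrix $B$ is nonsingular.

**(A3)** For some $\sigma\in(1/4,1/2]$, every $Q\in\mathcal Q$ has clocks for which

$$
M(Q)=\frac{\|g\|_Q}{\inf_Qg}+\frac{\|f\|_Q}{\inf_Qf}\quad\text{and}\quad F(Q)=\|u\|_Q\,\sup_Q\Lambda_{\theta_g}
$$

are finite. The clocks need not be known.

**(A4)** Let $F_*(Q)=\sup_Q\{\sup_\Theta\Lambda_\theta+\sup_{\Theta_0}\Lambda_\theta(|u_\theta|^2+|\nabla u_\theta|)\}$. For some $\gamma\in(0,1/2]$ and every $c>0$,

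$$
\sum_QM(Q)^cF(Q)\,G(Q)^{1/2}<\infty,\qquad \sum_QM(Q)^cF_*(Q)\,G(Q)^{1-\gamma}<\infty .
$$

**(A5)** The tuning constants satisfy $1/(4\sigma)<\alpha<1$, $(J+1)(1-\alpha)>1$ and $N_0\ge1+b-\gamma$.

If $M$ and $\Lambda_{\theta_g}$ are bounded, the first condition in (A4) is $\sum_Q\|u\|_QG(Q)^{1/2}<\infty$. This is the Simpson–Lindsay condition, with no loss in the exponent. If $b=0$, then (A5) allows $N_0=1$.

The following disparities satisfy (A1) for derivatives of every order.

| Disparity | $c_0$ | $\psi(t)$ | $(a,b)$ |
|---|---|---|---|
| Hellinger | $2$ | $4-4t^{-1/2}$ | $(1/2,0)$ |
| Symmetric chi-square | $1$ | $2(t-1)/(t+1)$ | $(0,0)$ |
| Negative exponential | $e-2$ | $e-1+(e^{1-t}-e)/t$ | $(0,0)$ |
| Power divergence, $\tau\ne0,-1$ | $1/(\tau+1)$ | $(t^\tau-1)/\{\tau(\tau+1)\}$ | $(\max(-\tau,0),\max(\tau,0))$ |
| Likelihood | $1$ | $\log t$ | any $a,b>0$ |

By (A4) and dominated convergence, $\rho$ is continuous on $\Theta$. On $\Theta_0$ we have $\nabla\rho=-\Psi$ and $\nabla\Psi=B(\cdot)$, and $B(\cdot)$ is continuous. In particular $\Psi(\theta_g)=0$. Since $\sum_QF(Q)^2G(Q)<\infty$, the matrix

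$$
V=\operatorname{Var}\{A'(\delta(X_1))u(X_1)\}
$$

is finite. If $\int f_\theta\,dx$ may be differentiated twice under the integral sign, then $B$ and $V$ are the matrices of KB.

### 3.2. Estimating Function

Fix a box $Q$, and write $M=M(Q)$, $F=F(Q)$, $N=N_Q$ and $\mu=nG(Q)$. The letter $c$ denotes constants that may change from line to line and do not depend on $n$, $Q$, $j$, $x$ or $\theta$. We write $y\lesssim z$ when $y\le cM^cz$. Any two values or averages of $g$ on $Q$ differ by a factor of at most $M$, and the same is true of $f$. Vectors and matrices are treated entry by entry.

We consider integrands satisfying

$$
|\varphi_l(x,t)|\le cK\big\{(t/g(x))^{-a}+(t/g(x))^b\big\},\qquad x\in Q,\ t>0,\ l\le\max(J,d). \tag{3.2}
$$

By (A1), the *score integrand* $\varphi(x,t)=w(t/f(x))u(x)$ satisfies this with $K=F$, and does so for all $l\le\max(J+1,2d)$. For this integrand, put

$$
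q_j(x)=\frac1{G(R_j(x))}\int_{R_j(x)}\varphi_1(y,g_j(y))\,dG(y).
$$

The first proposition controls the approximation error.

**Proposition 3.1.** *Assume (A1)–(A3). There is a function $\Xi\ge1$ on $Q$, with $\int_Q\Xi^2dG\lesssim G(Q)$, such that the following hold for all $L\ge0$ and all $x$ outside a fixed null set.*

*(i) For every $\varphi$ satisfying (3.2),*
$$|\mathcal S_L\varphi(x,g_\bullet(x))-\varphi(x,g(x))|\lesssim K2^{-\sigma L/2}\,\Xi(x).$$

*(ii) For the score integrand,*
$$|\mathcal S_Lq_\bullet(x)-\varphi_1(x,g(x))|\lesssim F2^{-\sigma L/2}\,\Xi(x).$$

*(iii) For the score integrand,*
$$\Big|\int_Q\{\mathcal S_L\varphi(x,g_\bullet(x))-\varphi(x,g(x))\}\,dG\Big|\lesssim FG(Q)(L+1)^{d-1}2^{-2\sigma L}.$$

*Proof.* Let $S(j)=\{i:j_i\ge1\}$, and define

$$
\Delta y_j=\sum_{S'\subset S(j)}(-1)^{|S'|}y_{j-1_{S'}} ,
$$

where $1_{S'}$ is the indicator vector of $S'$. Telescoping gives $\sum_{j\le j'}\Delta y_j=y_{j'}$. The identity $\sum_{s\le l}(-1)^s\binom ds=(-1)^l\binom{d-1}l$ gives $\mathcal S_Ly_\bullet=\sum_{|j|\le L}\Delta y_j$. Hence, if $\sum|\Delta y_j|<\infty$,

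$$
\lim_{l\to\infty}y_{(l,\dots,l)}-\mathcal S_Ly_\bullet=\sum_{|j|>L}\Delta y_j. \tag{3.3}
$$

By (3.1), the functions $g,f,u$ are bounded on $Q$ and continuous wherever all the clocks are, which is almost everywhere. So the limits in (3.3) are the ones appearing in (i)–(iii). It remains to bound the differences $\Delta$.

Fix $j\neq0$, put $S=S(j)$, and let $P\subset Q$ be a cell of shape $j-1_S$. For $i\in S$, let $o_i$ be the $\sigma$th power of the oscillation of $\omega_i$ on the $i$th side of $P$. Put $\eta_j(x)=\prod_{i\in S}o_i$ for $x\in P$, and $\eta_0=1$. The oscillations of a clock over disjoint intervals sum to at most one. Since $2\sigma\le1$, Jensen's inequality in each coordinate gives

$$
\frac1{|Q|}\int_Q\eta_j^2\,dx\le\prod_{i\in S}2^{-2\sigma(j_i-1)}\le2^d\,2^{-2\sigma|j|}. \tag{3.4}
$$

Therefore $\Xi=\sum_j2^{\sigma|j|/2}\eta_j$ has the stated integrability, and $\sum_{|j|>L}\eta_j\le2^{-\sigma L/2}\Xi$.

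The cell $P$ is the union of cells $P_e$ of shape $j$, indexed by $e\in\{0,1\}^S$. These are translates of $P_0$. For $z\in P_0$, let $z_e$ be the corresponding point of $P_e$. For $v\in\{g,f,u\}$, let $v^z$ be the multilinear interpolant on $[0,1]^S$ of $e\mapsto v(z_e)$.

The values of $v^z$ are convex combinations of values of $v$. Its derivative in a set $S'$ of distinct coordinates is a convex combination of mixed differences, so it is bounded by $\|v\|_Q\prod_{i\in S'}o_i$. Repeated derivatives vanish. The average $\bar g$ of $g^z$ over $z\in P_0$ has the same properties. Moreover, for $x\in P_e$,

$$
g_{j-1_{S'}}(x)=\bar g(y),\qquad\text{where } y_i=\tfrac12\ (i\in S'),\quad y_i=e_i\ (i\notin S'). \tag{3.5}
$$

By (3.5), $\Delta\varphi(x,g_j(x))$ is the full mixed difference of $y\mapsto\varphi(x,\bar g(y))$ between $e$ and $(\frac12,\dots,\frac12)$. By the chain rule, the full mixed derivative of this function is $\lesssim K\prod_{i\in S}o_i$. So $|\Delta\varphi(x,g_j(x))|\lesssim K\eta_j(x)$, which proves (i).

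For the other two claims, define on $[0,1]^S\times[0,1]^S$

$$
H^z(e,y)=g^z(e)\,w\Big(\frac{\bar g(y)}{f^z(e)}\Big)u^z(e),\qquad 
H_1^z(e,y)=\frac{g^z(e)}{f^z(e)}\,w'\Big(\frac{\bar g(y)}{f^z(e)}\Big)u^z(e).
$$

In the chain rule, every differentiation in $e_i$ or $y_i$ contributes a factor $o_i$. Consider a derivative that involves the pair $(e_i,y_i)$ exactly $n_i$ times. By (A1), it is

$$
\lesssim F\,\frac{G(Q)}{|Q|}\prod_{i\in S}o_i^{n_i}\ \text{ for }H^z\ (n_i\le2),\qquad 
\lesssim F\prod_{i\in S}o_i^{n_i}\ \text{ for }H_1^z\ (n_i\le1). \tag{3.6}
$$

Let $x\in P_{e^\circ}$. By (3.5), $\Delta q_j(x)$ is obtained by applying to $H_1^z$, in each pair $(e_i,y_i)$, the functional

$$
H\mapsto H(e_i^\circ,e_i^\circ)-\tfrac12H(0,\tfrac12)-\tfrac12H(1,\tfrac12),
$$

and then averaging over $z$. This functional is an integral of first derivatives along two segments of the unit square. Hence $|\Delta q_j(x)|\lesssim F\eta_j(x)$, which proves (ii).

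Similarly, $\int_P\Delta\varphi(x,g_j(x))\,dG$ is obtained by applying to $H^z$, in each pair, the functional

$$
H\mapsto H(1,1)-H(1,\tfrac12)+H(0,0)-H(0,\tfrac12)
=\int_0^{1/2}\!\!\int_0^1\big(\partial_e\partial_yH+\tfrac12\partial_y^2H\big)\big(e,y+\tfrac e2\big)\,de\,dy,
$$

and then integrating over $z\in P_0$. Only second derivatives occur, so by (3.6) the result is $\lesssim FG(Q)|Q|^{-1}\int_P\eta_j^2\,dx$. Sum over $P$ using (3.4), and then over $|j|>L$. This proves (iii). ∎

The second proposition collects algebraic facts about the correction (2.1).

**Proposition 3.2.** *(i) We have $|U_l(m)|\le c\,m^{-l/2}$ for $l\le J$ and $1\le m\le n$.*

*(ii) Let $Y(x,y)=\mathbf 1\{y\in R_j(x)\}/G(R_j(x))-1$. If $\varphi(x,t)=(t/g_j(x)-1)^l$ with $l\le J$, then $\varphi_j^*(X_i)$ is the average of $\prod_{s=1}^lY(X_i,X_{i_s})$ over distinct indices $i_1,\dots,i_l$ different from $i$.*

*(iii) If $\varphi$ satisfies (3.2), then*

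$$
\frac1n\sum_{X_i\in Q}|[\varphi]_i|\lesssim\frac Kn\,N^c(\mu^a+\mu^{-b})\,\mathbf 1\{N\ge N_0\}. \tag{3.7}
$$

*If $\mu\le2N_0$, the right side has expectation $\lesssim K\mu^{N_0-b}/n$.*

*Proof.* Consider $n-1$ numbers, of which $m-1$ equal $n/m-1$ and the rest equal $-1$. Then $U_l(m)$ is their $l$th elementary symmetric polynomial divided by $\binom{n-1}l$. Their sum has modulus at most $n/m$, and their sum of squares is at most $2n^2/m$. So their $r$th power sum has modulus at most $(2n^2/m)^{r/2}$ for every $r\ge1$. Newton's identities now give (i).

By binomial inversion, (2.1) maps $t^r$ to $|R|^{-r}(m-1)_r/(n-1)_r$ for $r\le J$, where $R=R_j(X_i)$. This is the average of $\prod_{s\le r}(\mathbf 1\{X_{i_s}\in R\}/|R|)$ over distinct indices different from $i$. Expanding the power gives (ii).

For $|j|\le L_Q$ and $X_i\in Q$, the ratio of $\hat g_j(X_i)$ to $G(Q)/|Q|$ is $m2^{|j|}/\mu$, which lies in $[1/\mu,N^2/\mu]$. With (i) and (3.2), this gives (3.7). The last claim follows from $P(N=r)\le\mu^r/r!$. ∎

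The third proposition linearizes the contribution of one histogram. For the score integrand, put $T_j=n^{-1}\sum_{X_i\in Q}\varphi_j^*(X_i)$.

**Proposition 3.3.** *Assume (A1)–(A3), and let $k=\mu2^{-|j|}\ge1/2$. Then*

$$
E\Big|T_j-\int_Q\varphi(\cdot,g_j)\,dG-\int_Q\{\varphi(\cdot,g_j)+q_j\}\,d(G_n-G)\Big|
\lesssim F\sqrt{\frac{G(Q)}n}\,\big\{k^{-1/2}+\mu^{1/2}k^{-(J+1)/2}\big\}.
$$

*Proof.* Condition on $X_i=x\in Q$, and let $\kappa=nG(R_j(x))$, so that $k/M\le\kappa\le Mk$. The count $m$ is one plus a binomial variable with parameters $n-1$ and $\kappa/n$. For each fixed integer $r\geq1$, the standard binomial bounds are

$$
E|m-\kappa|^{2r}\le c(1+\kappa^r),\qquad 
Em^{-r}\le r!\,E\frac1{m(m+1)\cdots(m+r-1)}\le r!\,\kappa^{-r}.
$$

Thus $\varrho=m/\kappa=\hat g_j(x)/g_j(x)$ satisfies $E\varrho^{\pm r}\lesssim1$ and $E|\varrho-1|^{2r}\lesssim k^{-r}$.

Split $\varphi(x,\cdot)$ into its Taylor polynomial of degree $J$ at $g_j(x)$ and a remainder. By Taylor's theorem and Proposition 3.2(i), the contribution of the remainder to (2.1) is

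$$
\lesssim F(\varrho+\varrho^{-1})^c\sum_{l=0}^Jm^{-l/2}|\varrho-1|^{J+1-l}.
$$

By the Cauchy–Schwarz inequality, this has conditional mean $\lesssim Fk^{-(J+1)/2}$. The remainders therefore contribute $\lesssim FG(Q)k^{-(J+1)/2}$ to $T_j$ in $L^1$. This is the second term of the bound.

By Proposition 3.2(ii), the Taylor polynomials contribute a sum of U-statistics, with kernels

$$
h_l(x,y_1,\dots,y_l)=\mathbf 1_Q(x)\,\varphi_l(x,g_j(x))\prod_{s=1}^lY(x,y_s),\qquad0\le l\le J.
$$

The term $l=0$ is $\int_Q\varphi(\cdot,g_j)\,dG_n$. For $l\ge1$, let $\bar h_l=\int h_l\,dG(x)$. Since $\int Y(x,y)\,dG(y)=0$, the kernels $\bar h_l$ and $h_l-\bar h_l$ are completely degenerate, of orders $l$ and $l+1$. A U-statistic with a completely degenerate kernel $h$ of order $r$ has second moment at most $Eh^2/\binom nr$.

Now

$$
EY(x,X_1)Y(x',X_1)=\frac{\mathbf 1\{x'\in R_j(x)\}}{G(R_j(x))}-1 .
$$

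It follows that

$$
Eh_l^2\lesssim F^2G(Q)(n/k)^l,\qquad 
E\bar h_l^2\lesssim F^2\{G(Q)(n/k)^{l-1}+G(Q)^2\}\lesssim F^2G(Q)(n/k)^{l-1}.
$$

So the U-statistics with kernels $h_l-\bar h_l$ for $l\ge1$, and $\bar h_l$ for $l\ge2$, all have second moments $\lesssim F^2G(Q)/(nk)$. The only kernel left is $\bar h_1=\mathbf 1_Qq_j-\int_Qq_j\,dG$, whose average is $\int_Qq_j\,d(G_n-G)$. ∎

**Theorem 3.1.** *Under (A1)–(A5),*

$$
n^{1/2}E\Big|\Psi_n(\theta_g)-\int A'(\delta)u\,d(G_n-G)\Big|\to0 .
$$

*Proof.* For the score integrand, $\varphi(\cdot,g)+\varphi_1(\cdot,g)=A'(\delta)u$. Since $\Psi(\theta_g)=0$, the difference in the statement equals $\sum_QD_Q$, where

$$
D_Q=\frac1n\sum_{X_i\in Q}[\varphi]_i-\int_Q\varphi(\cdot,g)\,dG-\int_QA'(\delta)u\,d(G_n-G).
$$

We show that, for some $\varepsilon>0$,

$$
E|D_Q|\lesssim F\sqrt{G(Q)/n}\,(1+\mu)^{-\varepsilon}. \tag{3.8}
$$

The theorem then follows from (A4) by dominated convergence, because $\mu\to\infty$ for each $Q$.

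Suppose first that $\mu\le2N_0$. We have $N_0-b\ge1/2$ by (A5). Each of the three terms of $D_Q$ then has $L^1$ norm $\lesssim F\mu^{1/2}/n$, the first by Proposition 3.2(iii). This gives (3.8).

Now let $\mu>2N_0$. The event $\{\mu/2\le N\le2\mu\}$ fails with probability at most $2e^{-\mu/8}$. By (3.7), $(E|D_Q|^2)^{1/2}\lesssim F\mu^c/n$. So the contribution of the complementary event is within the bound (3.8).

On the event itself, $N\ge N_0$, and $L_Q$ takes one of at most three nonrandom values $L$. Each of them satisfies $\mu^\alpha/4\le2^L\le2\mu^\alpha$. It is enough to bound the unconditional mean error for each such $L$ and to add the bounds. All shapes in $\mathcal S_L$ have $k\ge\mu^{1-\alpha}/2$.

Apply Proposition 3.3 to each shape. Then use Proposition 3.1(iii) for the bias, and Proposition 3.1(i) and (ii) for the variance of the error in the linear term. The resulting bound is $\lesssim F\sqrt{G(Q)/n}$ times

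$$
(L+1)^{d-1}\Big\{\mu^{-(1-\alpha)/2}+\mu^{\{1-(J+1)(1-\alpha)\}/2}+\mu^{1/2-2\sigma\alpha}\Big\}+\mu^{-\sigma\alpha/2}.
$$

All four exponents are negative by (A5), which proves (3.8). ∎

### 3.3. The Derivative of the Estimating Function

One argument handles both the derivative and the objective function.

**Theorem 3.2.** *Under (A1)–(A5), almost surely,*

$$
\sup_{\Theta}|\rho_n-\rho|\to0\qquad\text{and}\qquad\sup_{\theta\in\Theta_0}|\nabla\Psi_n(\theta)-B(\theta)|\to0 .
$$

*Proof.* Both statistics have the form $n^{-1}\sum_i[\varphi^\theta]_i$, with

$$
\varphi^\theta=\psi(t/f_\theta)\qquad\text{or}\qquad
\varphi^\theta=w(t/f_\theta)\nabla u_\theta-(t/f_\theta)w'(t/f_\theta)u_\theta u_\theta^\top .
$$

These integrands satisfy (3.2) with $K=F_*(Q)$, uniformly in $\theta$. The functions $\varphi^\theta(x,g(x))$ are continuous in $\theta$ and have an integrable envelope, so they obey the uniform strong law. It remains to show that

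$$
\frac1n\sum_i\sup_\theta\big|[\varphi^\theta]_i-\varphi^\theta(X_i,g(X_i))\big|\to0\quad\text{almost surely}. \tag{3.9}
$$

*Boxes with $\mu<1$.* Their union decreases to the empty set. By the strong law, the terms $\varphi^\theta(X_i,g(X_i))$ from these boxes contribute $o(1)$ almost surely.

For the other terms, let $2^{r-1}<n\le2^r$. Let $\mu_r=2^rG(Q)$, and let $N_{Q,r}$ be the count in $Q$ among the first $2^r$ observations. By (3.7), the contribution is at most

$$
Z_r=c\,2^{-r}\sum_{Q:\mu_r<2}M(Q)^cF_*(Q)\,N_{Q,r}^c\,\mu_r^{-b}\,\mathbf 1\{N_{Q,r}\ge N_0\}.
$$

Since $N_0-b\ge1-\gamma$, Proposition 3.2(iii) and (A4) give $EZ_r\le c2^{-\gamma r}$. Hence $Z_r\to0$ almost surely.

*Boxes with $\mu\ge1$.* There are at most $n$ of them. For large $n$, they contain at most $n^3$ cells with $|j|\le\log_2n$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for all large $n$, the count $m$ and the mean count $\kappa$ of every such cell satisfy

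$$
|m-\kappa|\le c\{(\kappa\log n)^{1/2}+\log n\}.
$$

For an occupied cell this implies $\kappa\le cm\log n$ and $m\le c(\kappa+\log n)$.

Apply these bounds first to an occupied box. They show that $2^{L_Q}$ is within a factor $c\log n$ of $\mu^\alpha$. Every occupied cell used by the estimator therefore has $\kappa\gtrsim\mu^{1-\alpha}/\log n$. With $\varrho=m/\kappa$, it follows that

$$
\varrho+\varrho^{-1}\lesssim(\log n)^2,\qquad|\varrho-1|+m^{-1/2}\lesssim(\log n)^2\mu^{-(1-\alpha)/2}.
$$

Proposition 3.2(i) and (3.2) now give

$$
|(\varphi^\theta)^*_j(X_i)-\varphi^\theta(X_i,g_j(X_i))|\lesssim F_*(Q)(\log n)^c\mu^{-(1-\alpha)/2}.
$$

Combine this with Proposition 3.1(i), and put $\varepsilon=\min\{\gamma,(1-\alpha)/2,\sigma\alpha/2\}$. For $X_i\in Q$, the summand in (3.9) is at most

$$
c(\log n)^cn^{-\varepsilon}\cdot M(Q)^cF_*(Q)G(Q)^{-\varepsilon}\,\Xi(X_i).
$$

This bound also holds when $1\le N<N_0$, since then $\mu\le c\log n$. The second factor is a fixed function of $X_i$, and it is integrable by (A4). The strong law completes the proof of (3.9). ∎

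We can now state the main result.

**Theorem 3.3.** *Let $d\ge1$ and assume (A1)–(A5). Every measurable sequence of minimizers $\hat\theta_n$ of $\rho_n$ over $\Theta$ converges almost surely to $\theta_g$. Almost surely, it solves $\Psi_n(\hat\theta_n)=0$ for all large $n$. Moreover,*

$$
n^{1/2}(\hat\theta_n-\theta_g)=n^{-1/2}\sum_{i=1}^n\chi(X_i)+o_p(1),\qquad
\chi=-B^{-1}\Big\{A'(\delta)u-\int A'(\delta)u\,dG\Big\}. \tag{3.10}
$$

*In particular, $n^{1/2}(\hat\theta_n-\theta_g)\xrightarrow{\mathcal L}N(0,B^{-1}VB^{-1})$.*

*Proof.* The function $\rho$ is continuous and has a unique minimizer on a compact set. So Theorem 3.2 gives strong consistency. Eventually $\hat\theta_n$ is interior to $\Theta_0$, and then

$$
0=\Psi_n(\hat\theta_n)=\Psi_n(\theta_g)+\Big\{\int_0^1\nabla\Psi_n\big(\theta_g+t(\hat\theta_n-\theta_g)\big)\,dt\Big\}(\hat\theta_n-\theta_g).
$$

The matrix in braces tends to $B$ by Theorem 3.2. Theorem 3.1 gives (3.10), and the central limit theorem gives the last claim. ∎

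**Remark 3.1.** Suppose that $g=f_{\theta_0}$ and that $\int f_\theta\,dx$ may be differentiated twice under the integral sign. Then $V=-B$ is the Fisher information, and $\hat\theta_n$ is first order efficient.

**Remark 3.2.** The trimming conditions of KB cannot hold at a correctly specified location model on the line. With bandwidth $h_n$ and trimming level $\gamma_n$, their (A5) forces

$$
n^{3/2}\gamma_n^5=\frac{\gamma_n}{n^{1/2}h_n^2}\,(nh_n\gamma_n^2)^2\to\infty .
$$

Their (A6) requires $\int_{\{f<\gamma_n\}}|f'|\,dx=o(n^{-1/2})$. This integral is at least $\gamma_n$ for large $n$, which is a contradiction. Theorem 3.3 covers the normal model in every dimension, as Section 4.1 shows.

**Remark 3.3.** Theorem 3.3 concerns a different density estimator from that of KB, and the two sets of hypotheses are not nested. We ask for more derivatives of the known function $C$, for local lower bounds on the densities, and for some regularity of $f$ and $u$ in $x$.

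## 4. Optimality Properties

### 4.1. Normal and $t$ Models

In this section the model is the normal or $t_\nu$ location–scatter family on $\mathbb R^d$, with $\nu$ fixed, or the corresponding scale family $\theta^{-d}f_1(x/\theta)$. The set $\Theta$ is compact, $\theta_*$ is an interior point, and $f_*=f_{\theta_*}$. The boxes are the unit lattice cubes.

We assume that (A1) holds for derivatives of every order. In the normal case we also assume $a\le1/2$ and $b=0$. For a bounded measurable $v$ with $\int vf_*\,dx=0$, put

$$
g_v=(1+v)f_* .
$$

We write $T(v)$, $\chi_v$, $\Psi(\theta;v)$ and $B(\theta;v)$ for the quantities $\theta_g$, $\chi$, $\Psi(\theta)$ and $B(\theta)$ computed at $g_v$.

**Lemma 4.1.** *There is $r_0\in(0,1/2)$ such that the following hold for $\|v\|_\infty<r_0$.*

*(i) The density $g_v$ satisfies (A2). The map $T$ is continuously differentiable for the supremum norm, with derivative $v'\mapsto\int\chi_vv'f_*\,dx$. Its values lie in a ball about $\theta_*$ on which the eigenvalues of $-B(\theta;v)$ stay in a fixed compact subset of $(0,\infty)$.*

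*(ii) Suppose that $\sup_Q\|v\|_Q<\infty$ for some clocks and some $\sigma\in(1/4,1/2]$. In the $t_\nu$ case, suppose also that $\nu>d$. Then $g_v$ satisfies (A3) and (A4), with $\gamma=1/2$.*

*Proof.* (i) Let $\|v\|_\infty\le1/2$. The Lebesgue integrands defining $\rho$, $\Psi$ and $B$, and their derivatives in $v(x)$, are bounded by

$$
cf_*\sup_\theta\Lambda_\theta(1+|u_\theta|^2+|\nabla u_\theta|),
$$

where $\Lambda_\theta$ is computed at $f_*$. This function is integrable. So the three quantities are continuous in $\theta$ and Lipschitz in $v$, uniformly in $\theta$.

At $v=0$, the unique minimizer is $\theta_*$, and $-B$ is the Fisher information. For small $v$, all minimizers therefore lie in a small ball about $\theta_*$, on which the disparity is uniformly strongly convex. By dominated convergence, $\Psi$ is continuously differentiable in $(\theta,v)$. Its derivative in $v$ is $v'\mapsto\int A'(g_v/f_\theta-1)u_\theta v'f_*\,dx$. The implicit function theorem gives (i).

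(ii) Replace each clock by its average with the linear clock. The product rule for mixed differences gives $\|g_v\|_Q\le c\|f_*\|_Q$. Let $x_Q$ be the centre of $Q$.

In the normal case, $M(Q)\le ce^{c|x_Q|}$, the score terms grow polynomially, and $\Lambda_\theta\le2+(f_\theta/g_v)^{1/2}$. The terms of both series in (A4) are then at most $ce^{c|x_Q|}\sup_\theta\sup_Qf_\theta^{1/2}$, which is summable.

In the $t_\nu$ case, $M$, $F$ and $F_*$ are bounded, and $G(Q)\asymp(1+|x_Q|)^{-\nu-d}$. So both series converge when $\nu>d$. ∎

**Remark 4.1.** The lemma covers $g=(1-\epsilon)f_*+\epsilon h$ for small $\epsilon$, where $h$ is uniform on a box; take clocks that jump at the faces of the box. It also covers small perturbations in which $1+v$ is a product of bounded functions of two coordinates each, all Hölder of some order $s>1/2$. Indeed, $\min(h_1,h_2)^s\le(h_1h_2)^{s/2}$. Neither example needs any restriction on $d$.

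### 4.2. The Smoothness Threshold

By a *Hölder space of index $\sigma$* we mean either of the following Banach spaces.

- The mixed space, for $0<\sigma\le1$. Its norm is (3.1) taken over all of $\mathbb R^d$, with $\omega_i(x_i)=x_i$.
- The space of bounded functions that are Hölder of order $s_i$ in $x_i$, uniformly in the other coordinates, where $\sum_i1/s_i=1/\sigma$. The isotropic case has $\sigma=s/d$.

Fix such a space and $0<r\le r_0$. Let $\mathcal U$ be the set of its elements $v$ with norm less than $r$, with $\int vf_*\,dx=0$, and with $v(x)\to0$ as $|x|\to\infty$. This is an open ball in a closed subspace.

We use one elementary bound. Suppose that $|\partial_Sv|\le K\prod_{i\in S}h_i^{-1}$ for every set $S$ of distinct coordinates, where all $h_i\le1$. Then the mixed differences of $v$ are at most $2^dK\prod_{i\in S}\min(1,|y_i-x_i|/h_i)$. Hence, for $\sigma\le1$,

$$
\text{the mixed norm of } v \text{ of index }\sigma\text{ is at most }2^dK\prod_ih_i^{-\sigma}. \tag{4.1}
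$$

The next lemma is the classical Baire–Osgood argument. It lets us rule out limit laws that are only assumed to hold pointwise, in the spirit of Ritov and Bickel (1990).

**Lemma 4.2.** *Let $\tilde\theta_n$ be estimators, and let $b_n$ be constants. Suppose that, for every $v\in\mathcal U$, the law $\mathcal L_n(v)$ of $b_n(\tilde\theta_n-T(v))$ under $g_v$ converges weakly to a law $\mathcal L(v)$. Then a dense set of points $v_0\in\mathcal U$ has the following property. For each $\varepsilon>0$, there are $n_0$ and a neighbourhood of $v_0$ on which the Prokhorov distance between $\mathcal L_n(v)$ and $\mathcal L(v_0)$ is at most $\varepsilon$ for all $n\ge n_0$.*

*Proof.* Each map $\mathcal L_n$ is continuous. For every integer $l\ge1$, the relatively closed sets

$$
E_{l,n_0}=\{v:\operatorname{dist}(\mathcal L_n(v),\mathcal L_{n_0}(v))\le1/l\ \text{ for all }n\ge n_0\},\qquad n_0\ge1,
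$$

cover $\mathcal U$. By Baire's theorem, $\bigcap_l\bigcup_{n_0}\operatorname{int}E_{l,n_0}$ is dense. If $v_0\in\operatorname{int}E_{l,n_0}$, the triangle inequality and the continuity of $\mathcal L_{n_0}$ give the claim with $\varepsilon=3/l$. ∎

**Theorem 4.1.** *In the setting of Section 4.1, let $A$ be real analytic on $(-1,\infty)$ and not linear. In the $t_\nu$ case, let $\nu>d$. An estimator satisfying (1.1) at $g_v$ for every $v\in\mathcal U$ exists if and only if $\sigma>1/4$. When $\sigma>1/4$, the estimator of Section 2 has this property, with tuning constants depending only on $\sigma$ and the disparity.*

*Proof. Sufficiency.* Take $\sigma'\in(1/4,\min(\sigma,1/2))$. By Lemma 4.1 and Theorem 3.3, it is enough to show that $v$ has finite mixed norm of index $\sigma'$ on unit cubes, uniformly. This is immediate for the mixed space.

In the other case, let $v=\sum_jv_j$ be the tensor product Littlewood–Paley decomposition, in which $v_j$ has frequencies at most $2^{j_i+1}$ in coordinate $i$. Hölder smoothness in each coordinate gives

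$$
\|v_j\|_\infty\le c\min_i2^{-s_ij_i}\le c\prod_i(2^{-s_ij_i})^{\sigma/s_i}=c2^{-\sigma|j|}.
$$

By Bernstein's inequality for band-limited functions and (4.1), the mixed norm of $v_j$ of index $\sigma'$ is at most $c2^{-(\sigma-\sigma')|j|}$. These bounds are summable.

*Necessity.* Let $\sigma\le1/4$, and suppose that $\tilde\theta_n$ satisfies (1.1) throughout $\mathcal U$.

*Step 1: the base point.* Put $\delta_v=g_v/f_{T(v)}-1$. The set of $v\in\mathcal U$ for which $A''(\delta_v)u_{T(v)}$ is not identically zero is open.

This set is also nonempty. Take a nonzero smooth $v\in\mathcal U$ with compact support. The model densities are analytic in $x$, so $g_v$ is not in the model. Hence $\delta_v$ is not constant, and its range contains an interval. The zeros of $A''$ are isolated, and $u_{T(v)}$ is nonzero on a dense set, so $v$ has the required property.

Choose $v_0$ in this open set with the property of Lemma 4.2. Write $g_0$, $\theta_0$, $\delta_0$ and $\chi$ for the corresponding quantities, and $f,u$ for $f_{\theta_0},u_{\theta_0}$. There is a closed cube $I$ on which some coordinate of $A''(\delta_0)u$ does not vanish.

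*Step 2: linearity at the base point.* By Lemma 4.2, $\tilde\theta_n$ is regular at $g_0$ along the paths $g_{v_0+tv}$. The scores $v/(1+v_0)$ of these paths form a dense subspace of the mean zero functions in $L^2(g_0)$. By Lemma 4.1, $\chi$ is therefore the efficient influence function.

A regular estimator whose limit law is centred normal, with the covariance of the efficient influence function, is asymptotically linear with that influence function (van der Vaart, 1998, Lemma 25.23). Thus, under $g_0$,

$$
n^{1/2}(\tilde\theta_n-\theta_0)=S_n+o_p(1),\qquad S_n=n^{-1/2}\sum_i\chi(X_i). \tag{4.2}
$$

Choose $D\ge1$ with $\int|\chi|^2g_0\le D^2/8$. By Lemma 4.2, there is a neighbourhood $\mathcal V$ of $v_0$ such that, for large $n$,

$$
P_v\{n^{1/2}|\tilde\theta_n-T(v)|>2D\}\le1/4\qquad(v\in\mathcal V). \tag{4.3}
$$

*Step 3: the alternatives.* We use random bumps, as in Bickel and Ritov (1988) and Birgé and Massart (1995). Let $h=K/n$, where the constant $K$ will be chosen last. Put $h_i=h^{1/d}$ in the mixed case, and $h_i=h^{\sigma/s_i}$ otherwise.

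Pack $I$ with $\asymp1/h$ disjoint boxes with sides $h_1,\dots,h_d$. Each has volume $h$. Fix a nonzero smooth function with integral zero, supported in the open unit cube, and let $\zeta_l$ be its copy on the $l$th box. For independent symmetric signs $\xi_l$, define

$$
\Gamma_\xi=c_1h^{1/4}\sum_l\xi_l\zeta_l,\qquad v_\xi=v_0+\Gamma_\xi/f_* .
$$

Then $g_{v_\xi}=g_0+\Gamma_\xi$. The Hölder norm of $\Gamma_\xi/f_*$ is at most $cc_1$. This follows from (4.1) in the mixed case, and from $h^{1/4}\le h_i^{s_i}$ in the other. Fix $c_1>0$, independently of $K$, so small that every $v_\xi$ lies in $\mathcal V$.

Let $\bar P_n$ be the law of the sample, averaged over $\xi$. Put $a_l=c_1^2h^{1/2}\int\zeta_l^2/g_0=O(h^{3/2})$. The likelihood ratio of $\bar P_n$ with respect to $g_0^{\otimes n}$ has second moment

$$
E\Big(1+\sum_l\xi_l\xi_l'a_l\Big)^n\le\exp\Big(\frac{n^2}2\sum_la_l^2\Big)\le e^{cK^2},
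$$

where $\xi'$ is an independent copy of $\xi$. So $\bar P_n$ is contiguous to $g_0^{\otimes n}$, and (4.2) holds under $\bar P_n$.

For any fixed function $z$ that is bounded on $I$,

$$
E\Big|\int z\,\Gamma_\xi\,dx\Big|^2=O(h^{3/2})=o(1/n). \tag{4.4}
$$

Hence the second moment of $S_n$ under $\bar P_n$ is $\int|\chi|^2g_0+o(1)$. It follows that $\bar P_n\{n^{1/2}|\tilde\theta_n-\theta_0|>2D\}\le1/8+o(1)$. Together with (4.3), this gives

$$
P\{n^{1/2}|T(v_\xi)-\theta_0|\le4D\}\ge5/8-o(1). \tag{4.5}
$$

*Step 4: the shift of the target.* By Taylor's theorem,

$$
\Psi(\theta_0;v_\xi)=\int A'(\delta_0)u\,\Gamma_\xi\,dx+\frac12\int A''(\tilde\delta)\,u\,\frac{\Gamma_\xi^2}f\,dx,
$$

where $\tilde\delta\to\delta_0$ uniformly on $I$. The first term is $o_p(n^{-1/2})$ by (4.4). By the choice of $I$, the second has modulus at least $c_2h^{1/2}$ for large $n$, with $c_2>0$ independent of $K$.

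Since $\Psi(T(v_\xi);v_\xi)=0$ and $B(\theta;v)$ is bounded,

$$
n^{1/2}|T(v_\xi)-\theta_0|\ge c_3K^{1/2}-o_p(1),
$$

with $c_3>0$ independent of $K$. For large $K$, this contradicts (4.5). ∎

**Remark 4.2.** At $\sigma=1/4$, the classical minimax lower bound is of order $n^{-1/2}$, and so does not exclude (1.1). Theorem 4.1 excludes it, even as a pointwise statement.

### 4.3. The Tail Threshold

For the $t_\nu$ scale family, the first series in (A4) converges exactly when $\nu>d$. The next result shows that, for $\nu<d$, no amount of smoothness makes up for its divergence. The proof uses priors with matching moments, as in Lepski et al. (1999).

**Theorem 4.2.** *In the setting of Section 4.1, take the $t_\nu$ scale family with $\nu<d$. Let $A$ be real analytic on $(-1,\infty)$ and not a polynomial. Let $\mathcal U$ be as above, with any index $\sigma$, and let $\beta>\nu/(\nu+d)$. Then no estimator satisfies $\tilde\theta_n-T(v)=o_p(n^{-\beta})$ for every $v\in\mathcal U$. In particular, no estimator is root-$n$ consistent throughout $\mathcal U$.*

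*Proof.* Suppose that such an estimator exists, and take $v_0$ from Lemma 4.2. On a neighbourhood $\mathcal V$ of $v_0$, for large $n$,

$$
P_v\{|\tilde\theta_n-T(v)|\le n^{-\beta}\}\ge3/4. \tag{4.6}
$$

Keep the notation $g_0,\theta_0,\delta_0,f,u$ of the previous proof. As $|x|\to\infty$, we have $\delta_0(x)\to\delta_\infty=(\theta_*/\theta_0)^\nu-1$ and $u(x)\to\nu/\theta_0$.

Choose $\beta'\in(\nu/(\nu+d),\beta)$, and put $R=n^{\beta'/\nu}$. Consider the $\asymp R^d$ lattice cubes $x_l+[0,1)^d$ contained in $\{R\le|x|\le2R\}$. The expected count in each is $O(nR^{-\nu-d})$, which is a negative power of $n$. So there is an integer $s$ such that, with probability tending to one, none of these cubes contains more than $s$ observations.

Take a smooth $\zeta$, supported in the open unit cube, with $\int\zeta=0$ and $\max\zeta=1>-\min\zeta$. Then $\int\zeta^m>0$ for all large $m$. The function

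$$
\Phi(\xi)=\int_{[0,1]^d}\{A(\delta_\infty+\xi\zeta(y))-A(\delta_\infty)\}\,dy
$$

is analytic near zero. Its Taylor coefficients are $A^{(m)}(\delta_\infty)\int\zeta^m/m!$ for $m\ge1$, so it is not a polynomial.

For any small $c_1>0$, some finite difference of $\Phi$ of order $s+1$, with nodes in $[-c_1,c_1]$, is therefore nonzero. Normalize its positive and negative coefficients. This gives probability measures $\pi_0,\pi_1$ on $[-c_1,c_1]$ with equal moments up to order $s$ and with $\int\Phi\,d\pi_0\ne\int\Phi\,d\pi_1$.

Draw the $\xi_l$ independently from $\pi_0$, or independently from $\pi_1$, and put

$$
g_{v_\xi}(x)=g_0(x)+\sum_l\xi_lf(x_l)\zeta(x-x_l).
$$

Each derivative of $v_\xi-v_0$ is bounded by a constant times $c_1$, uniformly in $n$. So $v_\xi\in\mathcal V$ when $c_1$ is small.

The probabilities of the cubes do not depend on $\xi$. The likelihood factorizes over the cubes, and each factor is a polynomial in $\xi_l$ of degree at most the count in that cube. The two mixture densities thus agree whenever all counts are at most $s$. Their total variation distance tends to zero.

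Let $m_n=\sum_lf(x_l)\asymp n^{-\beta'}$. On the cubes, $f(x)/f(x_l)\to1$ uniformly. Hence, under $\pi_i$,

$$
\Psi(\theta_0;v_\xi)=\frac\nu{\theta_0}\sum_lf(x_l)\{\Phi(\xi_l)+o(1)\}=\frac\nu{\theta_0}\,m_n\Big\{\int\Phi\,d\pi_i+o_p(1)\Big\}.
$$

By Lemma 4.1(i), $T(v_\xi)\to\theta_0$. Also $B(\theta;v_\xi)\to B(\theta;v_0)$ uniformly, because $v_\xi=v_0$ on $\{|x|<R\}$. The mean value theorem then shows that $(T(v_\xi)-\theta_0)/m_n$ converges in probability to two different constants under the two priors.

Since $n^{-\beta}=o(m_n)$, (4.6) yields a test between the two mixtures with both error probabilities at most $1/4+o(1)$. This is impossible when their total variation distance tends to zero. The last claim follows by taking $\beta\in(\nu/(\nu+d),1/2)$. ∎

The Hellinger, symmetric chi-square and negative exponential disparities satisfy all the conditions on the disparity in Theorems 4.1 and 4.2.

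## 5. Conclusions and Future Work

Under (A1)–(A5), the limit law of Kuchibhotla and Basu holds in every dimension for the global minimizer of a sample average disparity. The density need not be differentiable or continuous, and the usual robust disparities need no trimming. In the models of Section 4, the smoothness condition $\sigma>1/4$ is necessary. For the $t$ scale family, the tail condition is necessary apart from the boundary case $\nu=d$, which we have not decided.

The results are asymptotic, with $d$ fixed. The number of histograms grows like $(\log n)^{d-1}$, the construction depends on the coordinate axes, and individual weights can be negative in finite samples. The population functional is the usual minimum disparity functional, so its robustness properties are unchanged. The finite sample breakdown point and the numerical behaviour of the estimator remain to be studied.
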